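# Optimal Mistake Bounds for the Perceptron in the Best Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a binary matrix may be read as prediction tasks over a common set of objects. The squared margin complexity of the matrix is Novikoff's bound for the Kernel Perceptron with the best kernel. It can exceed the optimal number of mistakes per task, the Littlestone dimension $d$, by a factor polynomial in the size of the matrix. We prove that only a constant factor is lost when the kernel is replaced by a smooth norm: for every binary matrix, Novikoff's bound in the best norm is $\Theta(d)$. More precisely, for $d\ge2$ the least smoothness constant that permits a margin of $(1+\varepsilon)^{-1/2}$ is $\Theta(d/\varepsilon)$. If the best row errs $L$ times, the Perceptron in this norm makes $2L+O(d+\sqrt{dL})$ mistakes, with no tuning. We also show that, unlike the best kernel, the best norm is expensive to learn. Completing an $n\times n$ matrix whose best-norm bound is $b$ takes $n^{2-\Theta(1/b)}$ mistakes.

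## 1 Introduction

We are concerned with the online prediction of a row of an $m\times n$ binary matrix $U$. The rows are tasks and the columns are objects. On trial $t$ *nature* names an object $j_t$, the *learner* guesses its label, and nature reveals the label $y_t=U_{ij_t}$, where the row $i$ is hidden. If the learner knows the set of rows, the optimal worst-case number of mistakes is the Littlestone dimension $d$ of that set [2].

Herbster, Pasteris and Pontil [1] use a different benchmark, Novikoff's bound [3] for the Kernel Perceptron with the best kernel. They show that it equals the squared margin complexity $\mathrm{mc}^2(U)$. They also show that for $m\ge n$ it can be matched on average over the tasks, up to a logarithmic factor, without knowing the kernel. Later work added side information [4] and removed the logarithm [5]. The benchmark itself can be poor, however: $\mathrm{mc}^2(U)$ may be polynomial in $n$ while $d$ is constant.

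Novikoff's argument needs only a smooth norm, not an inner product [6, 7]. This raises the question of whether the gap is a defect of margin bounds or only of Euclidean geometry. We show that it is due to the geometry. *For every matrix, Novikoff's bound in the best smooth norm is within a universal constant of the optimal mistake bound.* The best published general bounds we know are $\mathrm{mc}^2(U)$ and the $O(\log m)$ bound of the $p$-norm Perceptron. Neither is bounded by any function of $d$.

The limits of Euclidean embeddings were established in [8] and studied further in [9]. Margin classes in Banach spaces were related to Rademacher type in [10, 11]. Recently [12] asked whether learnability can always be explained by an embedding into a learnable Banach space, and gave a real-valued class for which it cannot. For binary classes in the online model, our result says that such an embedding costs only a constant factor. The norms involved must be very far from Euclidean. A recent example of how far a super-reflexive space can be from Hilbert space is given in [13].

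The closest work is on the universality of mirror descent [14], which finds a near-optimal potential for a general convex online problem. That potential is smooth with respect to a second norm, the one generated by the data. It therefore does not place the class among the large-margin half-spaces of any learnable space. For this the potential must be smooth with respect to *itself*, so that every vector of its unit ball is an admissible object. The difficulty is to achieve this with the exponent two and with no loss in $d$. Optimal agnostic bounds for Littlestone classes were obtained by other means in [15, 16].

Our unit ball is of Besov type. It contains a function on the rows if the increments of the function are small compared with the disagreement probabilities under some distribution on the objects. If the increments were averaged against a fixed measure, smoothness would follow from Bonami's two-point inequality [17]. But no fixed measure gives enough weight to every pair of rows. We use instead a maximum over the sets that a shallow decision tree can identify, and we show that along a martingale this maximum behaves like a measure. We borrow the encoding of rows by mistakes from [18], chaining over randomly sampled experts from [15, 19], and the final renorming from Pisier [20]. The spaces of Pisier and Xu [21] are an earlier instance of type two for a norm defined by a supremum over partitions.

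Section 2 fixes notation. Section 3 gives the algorithm and constructs the norm. Section 4 shows that the resulting bounds are optimal for every matrix, and Section 5 determines the cost of not knowing the norm. Auxiliary lemmas and one deferred proof are in the appendix.

## 2 Preliminaries

We write $\mathbb N_m=\{1,\dots,m\}$. The $i$-th row of a matrix $U$ is $U_i$ and its $j$-th column is $U^j$. The mean of a function $\phi$ under a distribution $\pi$ is $\pi(\phi)$. The letter $c$ denotes an absolute constant that may change from line to line. Until Section 5 we assume that $U\in\{-1,1\}^{m\times n}$ has $m\ge2$ rows, all distinct. Repeating rows changes none of the quantities we study.

A norm is *$K$-smooth* if, for all $f$ and $h$,

$$\tfrac12\left(\|f+h\|^2+\|f-h\|^2\right)\le\|f\|^2+K\|h\|^2. \tag{1}$$

Euclidean norms are $1$-smooth, and the $p$-norm is $(p-1)$-smooth for $p\ge2$. The dual norm is $\|\cdot\|_*$. Let $\mathrm{SP}^1(U)$ be the set of real matrices $V$ with $V_{ij}U_{ij}\ge1$ for all $i,j$. We define the *Novikoff complexity* of $U$ as

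$$\beta(U):=\inf\Big\{K\,\max_i\|P_i\|_*^2\,\max_j\|Q_j\|^2\Big\}, \tag{2}$$

where the infimum is over all $K$, all finite-dimensional $K$-smooth norms and all factorizations $PQ^\top\in\mathrm{SP}^1(U)$. Allowing only Euclidean norms gives $\mathrm{mc}^2(U)$.

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. A sequence is *predictable* if its $t$-th term is a function of $\sigma_1,\dots,\sigma_{t-1}$. The *Littlestone dimension* $d$ of $U$ is the greatest length of a predictable sequence of objects $(j_t)$ such that, for every $\sigma$, some row has $U_{ij_t}=\sigma_t$ for all $t$. Every deterministic learner can be forced to make $d$ mistakes, and the Standard Optimal Algorithm (SOA) makes at most $d$ [2].

The *code* of a row on a sequence of $N$ objects is the set of trials on which SOA errs. The code and the first $r$ objects determine the first $r$ labels. For $N\ge d$, every code belongs to a fixed family of at most $(eN/d)^d$ sets [18].

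The following functional takes the place of a measure in our analysis. Let $\mathcal X=\mathbb N_m\times\mathbb N_m$ be the set of pairs of rows. The *answer* of a pair $x=(i,i')$ to an object $j$ is $(U_{ij},U_{i'j})$.

**Definition 2.1.** *A set $S\subseteq\mathcal X$ is $\lambda$-identifiable if its elements reach distinct leaves in some decision tree of depth at most $\lambda$, each node of which branches on the answer to one object. For $\phi:\mathcal X\to[0,\infty)$ let*

$$W_\lambda(\phi):=\max\Big\{\sum_{x\in S}\phi(x): S\text{ is }\lambda\text{-identifiable}\Big\}.$$

Thus $W_\lambda$ is convex and positively homogeneous, it is nondecreasing in $\phi$ and in $\lambda$, and $W_\lambda(\phi)\ge\max\phi$.

For $f\in\mathbb R^m$, a distribution $\mu$ on the objects and $x=(i,i')$, we put

$$\partial f(x):=f_i-f_{i'},\qquad \mu[x]:=\mu\{j:U_{ij}\ne U_{i'j}\}.$$

For two pairs $x,x'$ we write $\mu(x,x')$ for the $\mu$-probability that their answers differ.

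## 3 Algorithm and Analysis

Algorithm 1 is the Perceptron for a general smooth norm [6, 7]. Note that it has no learning rate.

---

**Algorithm 1** The Perceptron in a smooth norm.

**Parameters:** A $K$-smooth norm with square $F=\|\cdot\|^2$, and vectors $Q_1,\dots,Q_n$.

**Initialization:** $\theta\leftarrow0$.

**For** $t=1,2,\dots$

- Get object $j_t$.
- Predict $\hat y_t=1$ if $\langle\nabla F(\theta),Q_{j_t}\rangle\ge0$, and $\hat y_t=-1$ otherwise.
- Receive $y_t$. If $\hat y_t\neq y_t$, set $\theta\leftarrow\theta+y_tQ_{j_t}$.

---

The usual argument (Lemma A.1) shows that after $M$ mistakes

$$\|\theta\|^2\le KM\max_j\|Q_j\|^2. \tag{3}$$

We will represent each object by its column, $Q_j=U^j$. Our main theorem supplies the norm.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $U$ of Littlestone dimension $d$ and every $0<\varepsilon\le1$, there is a $(Cd/\varepsilon)$-smooth norm on $\mathbb R^m$ with*

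$$\|f\|\ge\|f\|_\infty\ \text{ for all } f,\qquad \|U^j\|^2\le1+\varepsilon\ \text{ for all } j.$$

*Proof.* We construct a convex body, bound the growth of martingales with increments in it, and then renorm.

**The convex body.** Set $s=22d$ and $\lambda_k=2^{10k}d$ for $k\ge0$. Lemma A.2 gives

$$W_{\lambda_k}(1)\le2^{(20k+3)d}. \tag{4}$$

For $f\in\mathbb R^m$ and a distribution $\mu$ on the objects, define

$$Y_k^{f,\mu}(x):=\frac{2^k\,\partial f(x)^4}{1+4^k\mu[x]},\qquad \Gamma(f,\mu):=\sum_{k\ge0}W_{\lambda_k}\big((Y_k^{f,\mu})^s\big).$$

Let $\mathcal B$ be the set of $f$ such that $\Gamma(f,\mu)\le1$ for some $\mu$. The function $(a,z)\mapsto a^4/z$ is convex for $z>0$, so $\Gamma$ is jointly convex. Hence $\mathcal B$ is convex and symmetric. Let $[f]=\inf\{\alpha>0:f\in\alpha\mathcal B\}$ be its gauge. By homogeneity, $[f]^{4s}\le\Gamma(f,\mu)$ for every $\mu$.

For uniform $\mu$ we have $Y_k^{f,\mu}\le2^{-k}n\,(\partial f)^4$, so by (4) the gauge is finite and is a seminorm. If $f=U^j/4$ and $\mu$ is the point mass at $j$, then $Y_k^{f,\mu}\le2^{-k}/16$, and so

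$$\Gamma(f,\mu)\le16^{-s}\sum_{k\ge0}2^{(3-2k)d}\le1.$$

Therefore $[U^j]\le4$.

Suppose that $\Gamma(f,\mu)\le1$. Then $\partial f(x)^4\le2^{-k}+2^k\mu[x]$ for every $k\ge0$. Choosing $2^k\le\mu[x]^{-1/2}<2^{k+1}$, or letting $k\to\infty$ when $\mu[x]=0$, gives

$$\partial f(x)^4\le3\,\mu[x]^{1/2}. \tag{5}$$

For $x=(i,i')$ and $x'=(l,l')$ we have $\partial f(x)-\partial f(x')=\partial f(i,l)-\partial f(i',l')$. So (5) implies

$$\big(\partial f(x)-\partial f(x')\big)^2\le7\,\mu(x,x')^{1/4}. \tag{6}$$

**The martingale estimate.** Let $(v_t,f_t,\mu_t)_{t\le T}$ be predictable, with $v_t\ge0$, $\sum_tv_t=1$ and $\Gamma(f_t,\mu_t)\le1$. Put

$$G=\sum_t\sigma_t\sqrt{v_t}\,f_t,\qquad \mu=\sum_tv_t\mu_t.$$

The core of the proof is the inequality

$$\mathbb E\,\Gamma(G,\mu)\le(cs^2)^s. \tag{7}$$

We establish it in five steps. At each level $k$ we approximate $\partial G$ by a function of the answers to only $\lambda_k$ randomly chosen objects.

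*Step 1: sampling.* Let $V_t=v_1+\dots+v_t$ and $I_t=[V_{t-1},V_t)$. Fix a level $k$ and write $N=\lambda_k$. For each $r\in\mathbb N_N$, draw $u_r$ uniformly from $[\frac{r-1}N,\frac rN)$ and $\xi_r$ uniformly from $[0,1)$. If $u_r\in I_t$, let $j_r$ be the least $j$ with $\mu_t(\mathbb N_j)>\xi_r$. The draws at all levels are independent of each other and of $\sigma$. Together they form the *seed* $\omega$.

An *$r$-cell* is a class of pairs with the same answers to $j_1,\dots,j_r$. The *weight* of an $r$-cell $D$ is

$$w_r(D):=W_{2N-r}(1_D).$$

For $r<N$, let $\pi_r^D$ be the uniform distribution on a largest $(2N-r-1)$-identifiable subset of $D$, with ties broken by a fixed rule. We write $\pi_r^x=\pi_r^D$ for $x\in D$. Lemma A.3 gives the properties of these weights and distributions. Now define

$$\nu_{k,t}^x:=\frac1{v_t}\int_{I_t}\pi^x_{\lfloor Nu\rfloor}\,du,\qquad a_{k,t}(x):=\sqrt{v_t}\,\nu^x_{k,t}(\partial f_t),\qquad z_{k,t}(x):=v_t\,\nu^x_{k,t}\big(1+4^k\mu_t[\cdot]\big),$$

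with $a_{k,t}=z_{k,t}=0$ if $v_t=0$. Finally let

$$A_{k,t}:=\sum_{t'\le t}\sigma_{t'}a_{k,t'},\qquad Z_{k,t}:=\sum_{t'\le t}z_{k,t'},\qquad A_k:=A_{k,T},\qquad Z_k:=Z_{k,T}.$$

We call the $\lfloor NV_t\rfloor$-cells of level $k$ its *cells at time $t$*. If $r\le\lfloor NV_t\rfloor$ then $u_r<V_t$. Hence, for a fixed seed, these cells, their weights and the functions $a_{k,t},z_{k,t}$ are all predictable. The two functions are constant on the cells at time $t$.

*Step 2: the approximations are small.* We claim that for every seed

$$\mathbb E_\sigma\sum_kW_{\lambda_k}\Big(\big(2^kA_k^4/Z_k\big)^s\Big)\le(64s^2)^s. \tag{8}$$

Consider a family $y=(y_k)$ of nonnegative functions, each constant on the cells of its level at time $t$. Define the weighted $s$-norm

$$|y|_t:=\Big(\sum_k\sum_Dw(D)\,y_k(D)^s\Big)^{1/s},$$

where $D$ runs over those cells and $w(D)$ is the weight of $D$. If $y$ is already constant on the cells at time $t-1$, then $|y|_t\le|y|_{t-1}$ by Lemma A.3(i).

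Put $y^t_k=2^kA_{k,t}^4/Z_{k,t}$ and $b_k^t=2^ka_{k,t}^4/z_{k,t}$, with $0/0=0$. Applying Lemma A.4(i) in each cell and then Minkowski's inequality, we get

$$\big(\mathbb E_{\sigma_t}|y^t|_t^s\big)^{1/s}\le|y^{t-1}|_{t-1}+16s^2\,|b^t|_t. \tag{9}$$

To bound the last term, abbreviate $Y_k=Y_k^{f_t,\mu_t}$. Jensen's inequality gives $b_k^t(x)^s\le v_t^s\,\nu^x_{k,t}(Y_k^s)$. The distribution $\nu_{k,t}^x$ is a mixture of the $\pi_r^x$ with $r\le\lfloor NV_t\rfloor$, and its coefficients do not depend on $x$. So parts (i) and (ii) of Lemma A.3 give

$$|b^t|_t^s\le4v_t^s\sum_kW_{2\lambda_k}(Y_k^s)\le4v_t^s\,2^s\,\Gamma(f_t,\mu_t)\le(4v_t)^s.$$

The middle inequality uses $2\lambda_k\le\lambda_{k+1}$ and $Y_k\le2Y_{k+1}$.

Let $X_t=|y^t|_t+64s^2(1-V_t)$. By (9) and Minkowski's inequality, $\mathbb E_{\sigma_t}X_t^s\le X_{t-1}^s$. It follows that $\mathbb E_\sigma|y^T|_T^s\le X_0^s=(64s^2)^s$. At time $T$ a cell $D$ of level $k$ has weight $W_{\lambda_k}(1_D)$. Since $W_{\lambda_k}$ is subadditive, (8) follows.

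*Step 3: the approximations are accurate.* Fix $\sigma$ and a pair $x$, and let

$$\delta_k:=\sum_tv_t\,\nu^x_{k,t}\big(\mu_t(x,\cdot)\big).$$

Let $e_r$ be the $\pi^x_{r-1}$-probability of the pairs that answer $j_r$ differently from $x$. Given $\sigma$, the object $j_r$ is independent of $j_1,\dots,j_{r-1}$. Writing $t(u)$ for the index with $u\in I_{t(u)}$, we therefore have

$$\mathbb E_\omega\,e_r=N\,\mathbb E_\omega\int_{(r-1)/N}^{r/N}\pi^x_{r-1}\big(\mu_{t(u)}(x,\cdot)\big)\,du.$$

Summing over $r$ and using Lemma A.3(iii),

$$\mathbb E_\omega\,\delta_k=\frac1N\,\mathbb E_\omega\sum_re_r\le\frac{2d}N\log_2\frac{2eN}d\le20(k+1)2^{-10k}.$$

Set $\eta_k=80(k+1)2^{-9k}$. Call the seed *good* for $(\sigma,x)$ if $\delta_k\le\eta_k$ for all $k$. By Markov's inequality, this has probability at least $1-\sum_k2^{-k-2}=\frac12$.

Let the seed be good. Since $\mu_t[x']\le\mu_t[x]+\mu_t(x,x')$ and $4^k\eta_k\le80$, we have

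$$Z_k(x)\le1+4^k\mu[x]+4^k\delta_k\le81\big(1+4^k\mu[x]\big). \tag{10}$$

By (6) and Jensen's inequality,

$$\sum_t\big(a_{k,t}(x)-\sqrt{v_t}\,\partial f_t(x)\big)^2\le7\eta_k^{1/4}.$$

In particular $A_k(x)\to\partial G(x)$ as $k\to\infty$. As $\eta_k$ is decreasing, we also have

$$\sum_t\big(a_{k+1,t}(x)-a_{k,t}(x)\big)^2\le28\eta_k^{1/4}. \tag{11}$$

*Step 4: chaining.* Let $R_k$ be the maximum of $|A_{k+1}(x)-A_k(x)|$ over the pairs that satisfy (11), or $0$ if there are none. Put $\rho_k=\sum_{l\ge k}R_l$. If the seed is good for $(\sigma,x)$, then

$$|\partial G(x)|\le|A_k(x)|+\rho_k\quad\text{for all }k. \tag{12}$$

To bound $R_k$, fix the seed. A pair has four codes, one for each of its two rows on each of the samples of levels $k$ and $k+1$. These range over a fixed family of at most $2^{(40k+26)d}\le2^q$ quadruples, where $q=4s(k+1)$.

A quadruple and the signs $\sigma_1,\dots,\sigma_{t-1}$ determine the answers that define the cells at time $t$. They therefore determine the value of $a_{k+1,t}-a_{k,t}$, which we take to be $0$ if no pair gives these answers. So each quadruple defines a predictable real sequence. Replace its terms by zero from the first time that its sum of squares would exceed $28\eta_k^{1/4}$. This leaves unchanged the sequence of any pair that satisfies (11).

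Applying Lemma A.4(ii) to each quadruple and summing the $q$-th moments, we obtain

$$\big(\mathbb E_\sigma R_k^q\big)^{1/q}\le2\sqrt{28q}\;\eta_k^{1/8}\le c\sqrt s\,2^{-k}.$$

Since $q\ge4s$, Minkowski's inequality gives

$$\mathbb E_\sigma\,\rho_k^{4s}\le(cs^2)^s\,2^{-4ks}. \tag{13}$$

*Step 5: conclusion of (7).* By (10) and (12), a seed that is good for $(\sigma,x)$ satisfies

$$Y_k^{G,\mu}(x)\le c\,\big(2^kA_k(x)^4/Z_k(x)+2^k\rho_k^4\big).$$

The left side does not depend on the seed, and a good seed has probability at least $\frac12$. Hence, for all $\sigma$ and $x$,

$$Y_k^{G,\mu}(x)^s\le c^s\,\mathbb E_\omega\Big[\big(2^kA_k(x)^4/Z_k(x)\big)^s+2^{ks}\rho_k^{4s}\Big].$$

We apply $W_{\lambda_k}$, move $\mathbb E_\omega$ outside by convexity, sum over $k$ and average over $\sigma$. By (8), (13) and (4),

$$\mathbb E\,\Gamma(G,\mu)\le c^s\Big[(64s^2)^s+(cs^2)^s\sum_k2^{-3ks}\,2^{(20k+3)d}\Big]\le(cs^2)^s.$$

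This is (7).

**The norm.** Define $\|f\|_0=\max\{\|f\|_\infty,[f]/4\}$, so that $\|U^j\|_0=1$. Let $(g_t)$ be predictable with $\sum_t\|g_t\|_0^2\le1$ for every $\sigma$, and let $H=\sum_t\sigma_tg_t$. We may write $g_t=5\sqrt{v_t}f_t$ with $v_t=\|g_t\|_0^2$ and $f_t\in\mathcal B$. Appending one step with $f_t=0$ makes $\sum_tv_t=1$. Then (7) gives

$$\mathbb E\,[H]^4\le(cd)^2.$$

By (5) we have $\|H\|_\infty\le|H_1|+2[H]$, and Lemma A.4(ii) gives $\mathbb EH_1^4\le16$. Thus $\mathbb E\|H\|_0^4\le(cd)^2$. Lemma A.5 now provides a $(Cd/\varepsilon)$-smooth norm with

$$\|f\|_0^2\le\|f\|^2\le(1+\varepsilon)\|f\|_0^2,$$

and this norm has the stated properties. $\square$

Because the smoothness has exponent two, the same norm also handles label noise.

**Corollary 3.2.** *Run Algorithm 1 with $Q_j=U^j$ and the norm of Theorem 3.1 for $\varepsilon=1$. On any sequence on which some row of $U$ errs at most $L$ times, the number of mistakes satisfies*

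$$M\le2L+2\sqrt{CdL}+2Cd.$$

*Proof.* If $i$ is that row, then $M-2L\le\theta_i\le\|\theta\|\le\sqrt{2CdM}$ by (3). Hence $\sqrt M\le\sqrt{2Cd}+\sqrt{2L}$. Substituting this into $M\le2L+\sqrt{2CdM}$ gives the bound. $\square$

This is the form $2L+O(d+\sqrt{dL})$ of the optimal deterministic bound in [16]. Here it is attained by a Perceptron that is not told $L$.

## 4 Comparison to the Optimal Learner

We now show that Theorem 3.1 cannot be improved for any matrix. The first statement is the analog, for the best norm, of the identity in [1] between the best-kernel bound and $\mathrm{mc}^2(U)$.

**Theorem 4.1.** *Every binary matrix $U$ of Littlestone dimension $d\ge1$ satisfies*

$$d\le\beta(U)\le2Cd.$$

*Proof.* For the upper bound take $\varepsilon=1$, $P=I$ and $Q_j=U^j$. The inequality $\|\cdot\|\ge\|\cdot\|_\infty$ says that $\|P_i\|_*\le1$.

For the lower bound take any norm and factorization in (2), and run Algorithm 1 on labels from row $i$. Then $M\le\langle P_i,\theta\rangle\le\|P_i\|_*\|\theta\|$. By (3), $M\le K\|P_i\|_*^2\max_j\|Q_j\|^2$. Nature can force $M\ge d$. $\square$

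The dependence on $\varepsilon$ is optimal as well.

**Proposition 4.2.** *Let $d\ge2$ and $PQ^\top\in\mathrm{SP}^1(U)$. If a $K$-smooth norm has $\|P_i\|_*\le1$ and $\|Q_j\|^2\le1+\varepsilon$ for all $i,j$, then $K\ge(d-1)/\varepsilon$.*

*Proof.* Take predictable objects $j_1,\dots,j_d$ as in the definition of $d$, and let

$$\theta=\sigma_1Q_{j_1}+\frac{\varepsilon}{d-1}\sum_{t=2}^d\sigma_tQ_{j_t}.$$

Pairing $\theta$ with the row that agrees with $\sigma$ shows that $\|\theta\|\ge1+\varepsilon$. Applying (1) for $t=d,\dots,2$ gives

$$\mathbb E\|\theta\|^2\le(1+\varepsilon)\Big(1+\frac{K\varepsilon^2}{d-1}\Big).$$

Comparing the two bounds proves the claim. $\square$

The proof of Theorem 4.1 applies to every object in the unit ball and every classifier in the dual ball. So for $\varepsilon=1$, the half-spaces of margin $\gamma$ in our space can be learned with $Cd/\gamma^2$ mistakes. In other words, every binary class lies inside a class of half-spaces of margin $1/\sqrt2$ whose optimal mistake bound is larger by only a constant factor.

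No constant depends on $m$ or $n$, so the same is true of infinite classes. Each finite submatrix gives a seminorm $a\mapsto\|\sum_ja_jU^j\|$ that is at most $\sqrt2\,\|a\|_1$. A pointwise limit of these seminorms, along an ultrafilter refining inclusion of submatrices, retains the inequalities of Theorem 3.1.

## 5 Unknown Norms and Near Optimality

We return to the matrix completion problem of [1], where nature queries entries $(i,j)$ and the learner is given neither the rows nor an embedding. By [1, Theorem 3.1], the Matrix Exponentiated Gradient algorithm with parameter $\gamma\le1/\mathrm{mc}(U)$ makes at most

$$3.55\,(m+n)\log(m+n)/\gamma^2 \tag{14}$$

mistakes. For square matrices, ignorance of the best kernel therefore costs only a logarithmic factor. A learner given the best norm and its object vectors would make $O(n\beta(U))$ mistakes. The next theorem shows that ignorance of the norm costs far more.

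**Theorem 5.1.** *Let $b\ge8C$ be an integer, and let $M^*$ be the optimal deterministic mistake bound for completing $n\times n$ binary matrices with $\beta(U)\le b$, where $n\ge2$. Then*

$$\tfrac34\,n^{2-16C/b}\le M^*\le O_b\big(n^{2-1/b}\log^3n\big).$$

*The upper bound is attained by the algorithm of [1].*

The proof is in the appendix. The two exponents have the same form $2-\Theta(1/b)$ because Theorem 4.1 loses only a constant. In this sense the algorithm of [1] remains near optimal when its benchmark is widened from kernels to all smooth norms. Comparing the lower bound with (14) also shows that some matrix with $\beta(U)\le b$ has $\mathrm{mc}^2(U)=\Omega(n^{1-16C/b}/\log n)$.

## 6 Conclusion

We have shown that Novikoff's bound, optimized over smooth norms, determines the optimal mistake bound of every binary class up to a universal constant. The tradeoff between smoothness and margins close to one is also determined for every class of dimension at least two. Kernels can be polynomially worse, but the best kernel can be learned from the tasks at little cost, and the best norm cannot.

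Our construction is existential. We give no efficient way to evaluate the norm, and we have not tried to optimize $C$. It would be useful to know for which structured classes a near-optimal norm has an efficiently computable gradient.

## A Appendix

We begin with the standard progress bound for the Perceptron.

**Lemma A.1.** *The square $F$ of a $K$-smooth norm is differentiable, and Algorithm 1 satisfies (3).*

*Proof.* The function $\alpha\mapsto F(\theta+\alpha h)$ is convex. By (1) it becomes concave when $K\alpha^2F(h)$ is subtracted. So $F$ is differentiable along every line and hence, being convex, differentiable. The concavity gives

$$F(\theta+h)\le F(\theta)+\langle\nabla F(\theta),h\rangle+KF(h).$$

On a mistake, the middle term is nonpositive for $h=y_tQ_{j_t}$. $\square$

The next two lemmas describe the sense in which $W_\lambda$ resembles a measure.

**Lemma A.2.** *Let $D_1,\dots,D_4$ be the partition of $\mathcal X$ by the answer to one object. Then*

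$$\sum_{a=1}^4W_\lambda(\phi1_{D_a})\le W_{\lambda+1}(\phi)\le4W_\lambda(\phi).$$

*Moreover, $W_\lambda(1)\le(e\lambda/d)^{2d}$ for $\lambda\ge d$.*

*Proof.* Subsets of $\lambda$-identifiable sets are $\lambda$-identifiable, so $W_\lambda(\phi1_{D_a})$ is attained on a subset of $D_a$. The union of these four subsets is identified by first querying the given object. Conversely, the root of a tree splits a $(\lambda+1)$-identifiable set into at most four $\lambda$-identifiable sets. Finally, the leaf reached by a pair is determined by the codes of its two rows along its path. $\square$

**Lemma A.3.** *Fix $N\ge d$ and objects $j_1,\dots,j_N$, and define cells, weights and distributions as in Step 1 of the proof of Theorem 3.1.*

*(i) For $r'\ge r$, the weights of the $r'$-cells inside an $r$-cell $D$ sum to at most $w_r(D)$.*

*(ii) For $r<N$ and $\phi\ge0$, we have $\sum_Dw_r(D)\,\pi_r^D(\phi)\le4W_{2N}(\phi)$, where the sum is over the $r$-cells.*

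*(iii) For a pair $x$, let $e_r$ be the $\pi^x_{r-1}$-probability of answering $j_r$ differently from $x$. Then $\sum_{r=1}^Ne_r\le2d\log_2(2eN/d)$.*

*Proof.* Part (i) follows by repeating the first inequality of Lemma A.2.

For (ii), let $S$ be the support of $\pi_r^D$. By Lemma A.2, $w_r(D)\le4|S|$. Hence

$$w_r(D)\,\pi_r^D(\phi)\le4\sum_{x\in S}\phi(x)\le4W_{2N-r}(\phi1_D).$$

Now sum over $D$ and apply the first inequality of Lemma A.2 $r$ times.

For (iii), let $D_r$ be the $r$-cell of $x$ and let $S$ be the support of $\pi^x_{r-1}$. Thus $S$ is a largest $(2N-r)$-identifiable subset of $D_{r-1}$, and in particular $|S|\ge w_r(D_r)$. Every $r$-cell $D\subseteq D_{r-1}$ has weight at least $|S\cap D|$. So by (i),

$$w_{r-1}(D_{r-1})\ge w_r(D_r)+e_r|S|\ge(1+e_r)\,w_r(D_r)\ge2^{e_r}w_r(D_r).$$

It remains to note that $w_N(D_N)\ge1$ and $w_0(\mathcal X)\le(2eN/d)^{2d}$. $\square$

We also need two scalar inequalities.

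**Lemma A.4.** *(i) Let $s\ge1$ be an integer and $Z,z\ge0$, with $A=0$ if $Z=0$ and $a=0$ if $z=0$. With the convention $0/0=0$,*

$$\mathbb E\left(\frac{(A+\sigma_1a)^4}{Z+z}\right)^s\le\left(\frac{A^4}Z+16s^2\,\frac{a^4}z\right)^s.$$

*(ii) If $(\ell_t)$ is a predictable real sequence with $\sum_t\ell_t^2\le\kappa^2$ for every $\sigma$, then $\mathbb E|\sum_t\sigma_t\ell_t|^q\le(\kappa\sqrt q)^q$ for $q\ge2$.*

*Proof.* For (i), the inequality $\binom{4s}{2l}\le\binom{2s}l(4s)^l$ gives $\mathbb E(A+\sigma_1a)^{4s}\le(A^2+4sa^2)^{2s}$. By the Cauchy–Schwarz inequality,

$$\frac{(A^2+4sa^2)^2}{Z+z}\le\frac{A^4}Z+\frac{16s^2a^4}z.$$

For (ii), the sum $X$ satisfies $\mathbb Ee^{\pm\alpha X}\le e^{\alpha^2\kappa^2/2}$. Combine this with $|X|^q\le(q/(e\alpha))^q(e^{\alpha X}+e^{-\alpha X})$ at $\alpha=\sqrt q/\kappa$. $\square$

The last lemma combines a stopping argument in the style of [22] with the renorming of [20].

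**Lemma A.5.** *Suppose that a norm on $\mathbb R^m$ satisfies $\mathbb E\|\sum_t\sigma_tg_t\|_0^4\le B^2$ for all finite predictable sequences with $\sum_t\|g_t\|_0^2\le1$ for every $\sigma$. Then for $0<\varepsilon\le1$ there is a $(cB/\varepsilon)$-smooth norm with $\|f\|_0^2\le\|f\|^2\le(1+\varepsilon)\|f\|_0^2$.*

*Proof.* Take any finite predictable sequence $(g_t)$. Let $H=\sum_t\sigma_tg_t$ and $V_t=\sum_{t'\le t}\|g_{t'}\|_0^2$, and let $V$ be the final value of $V_t$. For $l\in\mathbb Z$, let $H^{(l)}$ be the sum of the terms $\sigma_tg_t$ with $2^{l-1}<V_t\le2^l$. It vanishes unless $2^l<2V$.

Condition on the signs preceding the first $t$ with $V_t>2^{l-1}$. The hypothesis, rescaled, gives $\mathbb E\|H^{(l)}\|_0^4\le B^24^l\Pr(2^l<2V)$. Hence

$$\Sigma:=\sum_l2^{-l}\|H^{(l)}\|_0^4\qquad\text{satisfies}\qquad\mathbb E\,\Sigma\le4B^2\,\mathbb EV.$$

Moreover, $\|H\|_0\le\sum_{l:\,2^l<2V}2^{l/4}\,\Sigma^{1/4}\le c\,(V\Sigma)^{1/4}$. By the Cauchy–Schwarz inequality,

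$$\mathbb E\|H\|_0^2\le c_0B\,\mathbb EV \tag{15}$$

for an absolute constant $c_0$.

Let $K=(1+1/\varepsilon)c_0B$ and define

$$F(f):=\sup\,\mathbb E\big[\|f+H\|_0^2-KV\big],$$

where the supremum is over all finite predictable sequences. The empty sequence gives $F(f)\ge\|f\|_0^2$. Inequality (15) and $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$ give $F(f)\le(1+\varepsilon)\|f\|_0^2$. The function $F$ is convex and satisfies $F(\alpha f)=\alpha^2F(f)$, so it is the square of a norm.

Finally, consider the sequence that starts with $g_1=h$ and continues, according to $\sigma_1$, with a near-optimal sequence for $f+h$ or for $f-h$. It shows that

$$F(f)\ge\tfrac12\big(F(f+h)+F(f-h)\big)-K\|h\|_0^2.$$

Since $\|h\|_0^2\le F(h)$, this gives (1). $\square$

*Proof of Theorem 5.1.* For the lower bound, let $t=\lfloor b/(4C)\rfloor$, so that $t\ge2$ and $t\ge b/(8C)$. Select each entry independently with probability $n^{-2/t}$. The expected number of fully selected $t\times t$ submatrices is at most $1/(t!)^2\le\frac14$. After deleting one entry from each, some outcome gives a set $E$ of at least $\frac34n^{2-2/t}$ entries that contains no $t\times t$ submatrix.

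Let $U$ be any matrix whose $+1$ entries lie in $E$. A row of $U$ can be learned with at most $2t$ mistakes. Indeed, predict $-1$ on new objects until $t$ positive objects have been seen. Fewer than $t$ rows then remain consistent, and the learner can follow any consistent one. By Theorem 4.1, $\beta(U)\le4Ct\le b$. (If all rows coincide, then $\beta(U)\le1$.) So nature may query the entries of $E$ and contradict every prediction.

For the upper bound, let $\beta(U)\le b$. The VC dimension of the rows is at most their Littlestone dimension, which is at most $b$ by Theorem 4.1. We use Welzl's theorem with Haussler's packing bound, in the form given in [23]: if the rows of an $n\times n$ binary matrix have VC dimension at most $b$, where $b\ge2$, they can be ordered so that every column changes sign $O_b(n^{1-1/b})$ times.

In this order each column is a signed sum of the indicators of $O_b(n^{1-1/b}\log n)$ disjoint dyadic intervals. Let $Q_j$ be the vector of these coefficients, and let $P_i$ be the indicator vector of the $O(\log n)$ dyadic intervals that contain $i$. Then $PQ^\top=U$, so $\mathrm{mc}^2(U)=O_b(n^{1-1/b}\log^2n)$. The result follows from (14). $\square$
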